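\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{A super-exponential threshold for covariance collapse in adaptive importance sampling with Monte Carlo and quasi-Monte Carlo points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The basic form of adaptive importance sampling draws $N$ points from a Gaussian proposal on $\R^d$ and takes their self-normalized weighted mean and covariance as the next proposal. This is the learning step of the Modified Adaptive Multiple Importance Sampling (MAMIS) algorithm. We determine how large a fixed $N$ must be for the iteration to survive in the long run. Let $\Lambda_d=d\log d/(2\log\log d)$. If $\log N\le(1-\epsilon)\Lambda_d$, all but $o(d)$ eigenvalues of the covariance tend to zero exponentially fast and the MAMIS estimator is inconsistent. This happens with high probability from a narrow start, under Monte Carlo (MC) sampling and under randomized quasi-Monte Carlo sampling with small gain coefficients. Under MC sampling it happens almost surely from every start, even if the initial proposal equals the target. Conversely, for strongly log-concave targets of condition number $\kappa$, the unconstrained algorithm is stable once $\log N\ge C_\kappa\Lambda_d$. Under MC sampling it is then ergodic, and the estimator is strongly consistent with $N$ fixed. For Gaussian targets and MC sampling, $\log N\ge(1+\epsilon)\Lambda_d$ suffices, so the threshold is sharp.
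\end{abstract}

\section{Introduction}
Importance sampling (IS) approximates a target density $\pi$ on $\R^d$ by weighted draws from a proposal. A good proposal is rarely known in advance, so adaptive importance sampling learns one from its own output. The standard rule is moment matching: draw $N$ points from a Gaussian proposal, and use their self-normalized weighted mean and covariance as the next parameters. This is the one-component case of the scheme of Capp\'e et al.\ \cite{Cappe}. It is also the learning step of MAMIS, which Marin et al.\ \cite{Marin} introduced as a tractable version of the Adaptive Multiple Importance Sampling (AMIS) of Cornuet et al.\ \cite{Cornuet}. MAMIS applies the rule for $T$ iterations and then recycles all samples with deterministic mixture weights.

Marin et al.\ proved consistency as $T\to\infty$ for growing sample sizes. Chen, Du, Wang and He \cite{Chen} replaced Monte Carlo (MC) points by randomized quasi-Monte Carlo (RQMC) points and obtained an error bound $O(N^{-1+\epsilon})$ that is uniform in $T$. They assume a positive lower envelope and a common Lipschitz constant for the proposal densities, which excludes a freely adapted covariance. Most of their experiments, however, use self-normalized weights and adapt the full covariance. They left the analysis of that algorithm open, and noted that their bound does not describe the effect of $T$. Both points lead to one question. With $N$ fixed, does running the algorithm longer give the right answer?

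There is evidence that it may not. El-Laham et al.\ \cite{ElLaham} saw the covariance collapse for a ten-dimensional Gaussian target, and repeated Gaussian refitting without weights is known to collapse \cite{Shumailov}. Importance weights act against this shrinkage, since they favor outlying points when the proposal is too narrow. Existing theory does not say which effect wins. The results of \cite{Bengtsson,Chatterjee} describe a single IS step, which costs $e^{O(d)}$ samples when the Kullback--Leibler divergence is $O(d)$. Beh et al.\ \cite{BehMorio,BehShadmi} study cross-entropy schemes in high dimension, with polynomial sample sizes and a fixed number of iterations. Portier and Delyon \cite{Portier} allow infinitely many iterations, but prove convergence of the proposal on a compact parameter set. Vihola \cite{Vihola} considered the analogous question for the adaptive Metropolis algorithm.

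We show that the answer changes when $\log N$ is of the order of
\[
\Lambda_d:=\frac{d\log d}{2\log\log d}\qquad(d\ge3;\ \ \Lambda_1=\Lambda_2:=1).
\]
There are three main results. First, the algorithm collapses when $\log N\le(1-\epsilon)\Lambda_d$, under only a one-sided bound on the Hessian of $\log\pi$. Thus no sample size $C^d$ is enough in high dimension, and scrambled Faure or Halton points do not help. Second, it is stable from every starting point when $\log N\ge C_\kappa\Lambda_d$ and the target is strongly log-concave with condition number $\kappa$. No projection, covariance floor or defensive component is used. Under MC sampling this gives strong consistency of MAMIS with a fixed sample size. Third, for Gaussian targets and MC sampling, the critical value of $\log N$ is $(1+o(1))\Lambda_d$.

Section~\ref{sec:prelim} defines the algorithm and collects the tools. Section~\ref{sec:collapse} proves collapse and Section~\ref{sec:stable} proves stability. Section~\ref{sec:conc} describes what remains open. Ergodicity and consistency are deduced from stability in the appendix.

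\section{Preliminaries}\label{sec:prelim}
\subsection{The self-normalized MAMIS algorithm}
Let $\Pi$ be a probability measure with density $\pi=e^{-U}$, where $U\in C^2(\R^d)$. Let $\Theta$ be the set of pairs $\theta=(\mu,\Sigma)$ with $\Sigma$ positive definite, and let $q(\cdot,\theta)$ be the density of $\mathcal N(\mu,\Sigma)$. We write $\phi$ for the standard normal density and $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of a symmetric matrix.

Fix $N>d$ and a measurable choice of $A=A(\theta)$ with $AA^\top=\Sigma$. One step from $\theta$ draws a random design $z_1,\dots,z_N\in\R^d$ and sets
\begin{gather}
X_i=\mu+Az_i,\qquad w_i=\frac{\pi(X_i)}{q(X_i,\theta)},\qquad W=\sum_iw_i,\qquad p_i=\frac{w_i}{W},\notag\\
\mu'=\sum_ip_iX_i,\qquad \Sigma'=\sum_ip_i(X_i-\mu')(X_i-\mu')^\top.\label{eq:update}
\end{gather}
Thus $\Sigma'=ASA^\top$, where $S$ is the weighted covariance of the $z_i$. We put $\theta'=(\mu',\Sigma')$ and $Z=\max_i|z_i|^2$. Functions of $x$ are also regarded as functions of $z$ through $x=\mu+Az$.

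Repeating the step with independent copies of the design gives a Markov chain $\theta_1,\theta_2,\dots$ and samples $X_i^t$. The MAMIS estimator of $\Pi(\psi)$ is
\[
\widehat\Pi_T(\psi)=\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\frac{\pi(X_i^t)\psi(X_i^t)}{\xi_T(X_i^t)},\qquad \xi_T=\frac1T\sum_{l=1}^Tq(\cdot,\theta_l).
\]
If the normalizing constant is unknown, one reports $\widehat\Pi_T(\psi)/\widehat\Pi_T(1)$.

\subsection{Monte Carlo and quasi-Monte Carlo designs}
The following is assumed throughout.
\begin{assumption}\label{ass:design}
\begin{itemize}
\item[(a)] Each $z_i$ has density $\phi$.
\item[(b)] $\Var\sum_if(z_i)\le\Gamma N\Var f(z_1)$ for every $f\in L^2(\phi)$.
\item[(c)] Conditionally on some $\sigma$-field, the $Nd$ coordinates of the design are independent, with densities at most $N^3$.
\end{itemize}
\end{assumption}
MC sampling satisfies this with $\Gamma=1$. For RQMC points mapped through the normal quantile function, $\Gamma$ is the maximal gain coefficient. Under nested uniform scrambling, $\Gamma\le e$ for Faure points \cite{Owen,Suzuki}, and $\Gamma=O(\log d)$ for Halton points \cite{OwenPan} and coarsely scrambled Sobol' points \cite{Suzuki}. For these designs, (c) holds when the bases are at most $N^2$: in each coordinate, condition on just enough leading digits to separate the points. By (c), $\Sigma'$ is almost surely positive definite.

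\subsection{Truncated weights}
We truncate weights as in \cite{Ionides}, but only within the proofs. Write $q=q(\cdot,\theta)$ and $w=\pi/q$. For $\tau>0$ let
\[
G(\tau)=\int\min(w,\tau)\,q,\qquad g(\tau)=\frac{G(\tau)}\tau,\qquad \nu_\tau=\frac{\min(w,\tau)\,q}{G(\tau)},\qquad \beta(\tau)=\nu_\tau(w>\tau).
\]
The function $g$ decreases continuously from $1$ to $0$, strictly where $g<1$. The right derivative of $\log G$ with respect to $\log\tau$ is $\beta(\tau)$, and $\nu_\tau\le q/g(\tau)$. With $\chi_i=\min(1,w_i/\tau)$, Assumption~\ref{ass:design} gives
\begin{equation}\label{eq:moments}
\E\sum_i\chi_if(X_i)=Ng(\tau)\,\nu_\tau(f),\qquad \Var\sum_i\chi_if(X_i)\le\Gamma Ng(\tau)\,\nu_\tau(f^2).
\end{equation}

\subsection{Log-concave densities}
Section~\ref{sec:stable} uses Pr\'ekopa's theorem that marginals and convolutions of log-concave functions are log-concave. It also uses three facts about a log-concave probability density $\nu$ on $\R^d$ with mean $m_\nu$ and covariance $\Sigma_\nu$. With universal constants $c,C>0$,
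\begin{gather}
e^{-Cd}\le\|\nu\|_\infty\sqrt{\det\Sigma_\nu}\le e^{Cd},\label{eq:slicing}\\
\nu\big(|\Sigma_\nu^{-1/2}(x-m_\nu)|\ge s\big)\le e^{-cs}\quad\text{for }s\ge C\sqrt d,\label{eq:paouris}\\
\nu(f^4)\le C\ \text{ and }\ \nu(|f|\ge c)\ge\tfrac12\quad\text{for affine $f$ with }\nu(f^2)=1.\label{eq:smallball}
\end{gather}
The upper bound in \eqref{eq:slicing} is the slicing theorem of Klartag and Lehec \cite{KL}, in its equivalent form for densities. Inequality \eqref{eq:paouris} is due to Paouris \cite{Paouris}. The rest is classical; see \cite{BGVV}.

\section{Collapse below the threshold}\label{sec:collapse}
Let $k=\lceil d/\log\log d\rceil$. We say that the algorithm \emph{collapses} if $\lambda_k(\Sigma_t)=O(2^{-t})$ as $t\to\infty$.

\begin{theorem}\label{thm:collapse}
For each $\epsilon\in(0,1)$ there is $d_0(\epsilon)$ with the following property. Suppose that $d\ge d_0(\epsilon)$, $\log N\le(1-\epsilon)\Lambda_d$, $\Gamma\le d^{\epsilon/16}$ and $\nabla^2U\preceq LI$ for some $L<\infty$.
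\begin{itemize}
\item[(i)] The algorithm collapses with probability at least $1-L\lambda_1(\Sigma_1)\log d$.
\item[(ii)] Under MC sampling, if $\pi$ is a finite mixture of strongly log-concave densities, the algorithm collapses almost surely from every $\theta_1$.
\item[(iii)] Almost surely on the event of collapse, the measures $\widehat\Pi_T$ converge in total variation to a purely atomic measure, possibly zero.
\end{itemize}
\end{theorem}

Part (ii) covers all finite Gaussian mixtures and Bayesian logistic regression with a Gaussian prior. By (iii), either the estimated normalizing constant tends to zero, or the self-normalized output converges to a discrete law instead of $\Pi$.

\begin{remark}
The following heuristic explains $\Lambda_d$. For a very narrow proposal the weights are proportional to $e^{|z_i|^2/2}$. The heaviest points have $|z_i|^2\approx\rho d$ with $\rho=2\log N/d$, which inflates the covariance by $\rho$. However, the weights condense as in the random energy model \cite{Derrida}. All but a fraction of about $d^{-1/\rho}$ of the weight lies on too few points to span $\R^d$. The two effects balance when $\rho\log\rho=\log d$.
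\end{remark}

In the next two subsections $o(1)$ refers to $d\to\infty$ with $\epsilon$ fixed. Put $R^2=(2-\epsilon)\Lambda_d$ and $\delta=1/\log d$. Using $x_+\le e^{sx}/s$ with $s=\frac12-\frac\epsilon8$, we have for large $d$
\begin{equation}\label{eq:radius}
\E(Z-R^2)_+\le N\,\E(|z_1|^2-R^2)_+\le3(4/\epsilon)^{d/2}e^{-\epsilon\Lambda_d/4}\le1 .
\end{equation}

\subsection{Growth of the truncated mass}
Suppose that $L\lambda_k(\Sigma)\le\delta$. There is then a subspace $\mathcal Y$ of dimension $m=d-k+1$ on which $L|Ay|^2\le\delta|y|^2$. The gradient of $U$ may still be arbitrarily large, and we remove its effect by a reflection. For $z_0\perp\mathcal Y$ and $y\in\mathcal Y$ let
\[
w^*(z_0+y)=\max\{w(z_0+y),\,w(z_0-y)\}.
\]
Define $G^*,g^*,\nu^*_\tau,\beta^*$ with $w^*$ in place of $w$. The reflection preserves $\phi$, so $G\le G^*\le2G$.

\begin{lemma}\label{lem:slope}
If $Ng^*(\tau)\ge1$, then $\beta^*(\tau)\ge\beta_0:=(d-k)/R^2-\delta$.
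\end{lemma}
\begin{proof}
Fix $z_0\perp\mathcal Y$ and a unit vector $e\in\mathcal Y$. Up to an additive constant,
\[
-\log(\phi w^*)(z_0+re)-\tfrac12\delta r^2=\min_\pm U\big(\mu+A(z_0\pm re)\big)-\tfrac12\delta r^2 .
\]
This function of $r$ is even and concave, hence nonincreasing for $r>0$. Therefore the locally Lipschitz function $f(r)=(\phi\min(w^*,\tau))(z_0+re)$ satisfies, for almost every $r>0$,
\[
-\frac{rf'(r)}{f(r)}\le\max(\one_{w^*>\tau},\delta)\,r^2\le(\one_{w^*>\tau}+\delta)R^2+(|z_0+re|^2-R^2)_+ .
\]
Integration by parts gives $m\int_0^\infty r^{m-1}f=-\int_0^\infty r^mf'$. Integrating over $e$ and $z_0$, we get
\[
m\le(\beta^*(\tau)+\delta)R^2+\nu_\tau^*\big((|z|^2-R^2)_+\big).
\]
The last term is at most $1$, by $\nu^*_\tau\le Nq$ and \eqref{eq:radius}.
\end{proof}

\subsection{Contraction of $k$-dimensional volume}
\begin{lemma}\label{lem:contract}
If $L\lambda_k(\Sigma)\le\delta$ and $d\ge d_0(\epsilon)$, then $\E\prod_{j\le k}\lambda_j(S)^{1/k}\le\frac12$.
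\end{lemma}
\begin{proof}
Let $n_1=d^{\epsilon/8}$ and $n_2=d/\log d$. Choose $\tau<\sigma$ with $Ng^*(\tau)=n_2$ and $Ng^*(\sigma)=n_1$. By \eqref{eq:moments} and Chebyshev's inequality, with probability at least $1-9d^{-\epsilon/16}$,
\[
\sum_i\min(1,w_i/\sigma)\ge n_1/4\qquad\text{and}\qquad\sum_i\min(1,w_i/\tau)\le2n_2 .
\]
On this event at most $J=\lceil2n_2\rceil=o(k)$ weights exceed $\tau$. The other points have total normalized weight at most
\[
\varrho:=\frac{2n_2\tau}{n_1\sigma/4}=\frac{8G^*(\tau)}{G^*(\sigma)}\le8\Big(\frac\tau\sigma\Big)^{\beta_0}\le8\Big(\frac{n_1}{n_2}\Big)^{\beta_0}\le(\log d)^{-1-\epsilon/3}.
\]
The three inequalities use Lemma~\ref{lem:slope}, the monotonicity of $G^*$, and $\beta_0\log(n_2/n_1)=(\frac{1-\epsilon/8}{1-\epsilon/2}-o(1))\log\log d$.

Now $S\preceq\sum_ip_iz_iz_i^\top$. On the event above, the right side is a matrix of rank at most $J$ plus a positive semidefinite matrix of trace at most $\varrho Z$. Hence $\sum_{j\le J}\lambda_j(S)\le Z$ and $\sum_{j>J}\lambda_j(S)\le\varrho Z$. The arithmetic--geometric mean inequality gives
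\[
\prod_{j\le k}\lambda_j(S)^{1/k}\le\Big(\frac ZJ\Big)^{J/k}\Big(\frac{\varrho Z}{k-J}\Big)^{1-J/k}\le\frac{2Z}k(\log d)^{-1-\epsilon/4}.
\]
Off the event, the left side is at most $Z/k$. By \eqref{eq:radius} and $R^2/k\le\log d$, its expectation is at most $2(\log d)^{-\epsilon/4}+9d^{-\epsilon/16}\log d+2/k=o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}
(i) Let $v_t=L\log d\,\prod_{j\le k}\lambda_j(\Sigma_t)^{1/k}$. The product of the $k$ largest singular values is submultiplicative, and $v_t\le1$ implies $L\lambda_k(\Sigma_t)\le\delta$. So Lemma~\ref{lem:contract} gives $\E[v_{t+1}\mid\theta_t]\le v_t/2$ on $\{v_t\le1\}$. Let $t_*$ be the first time that $v_t>1$. Both $v_{t\wedge t_*}$ and $2^{t\wedge t_*}v_{t\wedge t_*}$ are nonnegative supermartingales. The first shows that $\PP(t_*<\infty)\le v_1$. The second shows that $v_t=O(2^{-t})$ almost surely on $\{t_*=\infty\}$.

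\smallskip
(ii) Here constants may depend on $d$, $N$ and $\pi$. We show that $\PP(v_{t+1}\le\frac12\mid\theta_t=\theta)$ is bounded below uniformly in $\theta$. The conditional probability of collapse is then bounded below at all times, and L\'evy's zero-one law completes the proof.

Let $s=\lambda_1(\Sigma)^{1/2}$ and choose a unit vector $e$ with $|Ae|=s$. We have $U=\min_jU_j+O(1)$ for finitely many $a$-strongly convex functions $U_j$. On each line in direction $e$, the function $U_j(\mu+Az)-|z|^2/2$ is $(as^2-1)$-strongly convex. For large $s$, it therefore lies in a given interval of length $O(s)$ only on a set of length $O(s^{-1/2})$. By independence, all pairs of log-weights differ by more than $s$ with probability $1-O(s^{-1/2})$. In that case, measuring distances from the heaviest point gives $\tr\Sigma'\le4Ne^{-s}s^2Z$. This settles the case $s\ge s_0$ for a large $s_0$. For $s<s_0$ we have $\tr\Sigma'\le s_0^2Z$, and $Z$ is as small as required with positive probability.

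\smallskip
(iii) For a unit vector $e$, the Hessian bound gives $\int\pi(x+re)\,dr\ge2L^{-1/2}\pi(x)$. Integrating over a hyperplane orthogonal to $e$ shows that every one-dimensional marginal density of $\Pi$ is at most $\sqrt L/2$.

Let $e_t$ be a unit eigenvector for $\lambda_d(\Sigma_t)$, and let $B_t=\{x:|e_t\cdot(x-\mu_t)|\le t\lambda_d(\Sigma_t)^{1/2}\}$. By the Borel--Cantelli lemma, all $X_i^t$ lie in $B_t$ for large $t$. Moreover
\[
\E\big[w_i^t\one_{B_t}(X_i^t)\mid\theta_t\big]=\Pi(B_t)\le t\sqrt{L\lambda_d(\Sigma_t)} .
\]
A series of nonnegative adapted variables converges almost surely where the series of conditional expectations does. Hence $\sum_{t,i}w_i^t<\infty$ on the event of collapse. The mass that $\widehat\Pi_T$ gives to $X_i^t$ is at most $w_i^t/N$ and is nonincreasing in $T\ge t$. Dominated convergence proves the claim. \qed

\begin{remark}
The experiments in \cite{Chen} center the second moment in \eqref{eq:update} at a fixed pilot estimate $\widehat\mu=\mu_1$. Then $\Sigma_t\succeq(\mu_t-\widehat\mu)(\mu_t-\widehat\mu)^\top$ for all $t$, so $S=\sum_ip_i(z_i+b)(z_i+b)^\top$ with $|b|\le1$. Replacing $Z$ by $2Z+2$ in Lemma~\ref{lem:contract} shows that (i) and (iii) also hold for this variant.
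\end{remark}

\section{Stability above the threshold}\label{sec:stable}
We call the algorithm \emph{stable} if there is a compact set $\mathcal C\subset\Theta$ whose mean return time is finite from every state and bounded on $\mathcal C$. A stable algorithm collapses with probability zero.

\begin{theorem}\label{thm:stable}
Suppose that $I\preceq\nabla^2U\preceq\kappa I$ after an affine change of variables.
\begin{itemize}
\item[(i)] There is $C_\kappa$, depending only on $\kappa$, such that the algorithm is stable whenever $\log N\ge C_\kappa\Lambda_d$ and $\Gamma\le\log N$.
\item[(ii)] Under MC sampling, if $\pi$ is Gaussian, $\epsilon\in(0,1)$ and $d\ge d_0(\epsilon)$, it is stable whenever $\log N\ge(1+\epsilon)\Lambda_d$.
\item[(iii)] Under MC sampling, in either case and from every $\theta_1$, the law of $\theta_t$ converges in total variation to a unique invariant law. Moreover $\widehat\Pi_T(\psi)\to\Pi(\psi)$ almost surely for every locally bounded measurable $\psi$ with $\log(1+|\psi(x)|)=o(|x|^2)$.
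\end{itemize}
\end{theorem}

\begin{corollary}
Let $\pi$ be Gaussian and $d\ge d_0(\epsilon)$, and use MC sampling. From every initial proposal, MAMIS is almost surely inconsistent if $\log N\le(1-\epsilon)\Lambda_d$, and strongly consistent if $\log N\ge(1+\epsilon)\Lambda_d$.
\end{corollary}

We first construct a Lyapunov function that works when $\log N\ge Cd\log 2d$. We then correct it in two ways to obtain (i) and (ii). Part (iii) is proved in the appendix.

An affine change of variables only changes the choice of $A$, so we assume $I\preceq\nabla^2U\preceq\kappa I$. Write $\Lambda=\log N$. Constants $c,C>0$, with or without numerical subscripts, depend only on $\kappa$. We may assume that $\Lambda/d$ exceeds any prescribed constant of this kind.

\subsection{A Lyapunov function}
Fix $\theta$ and put
\[
V(z)=U(\mu+Az)-U(\mu),\qquad u(\theta)=U(\mu)+\tfrac12\tr\Sigma,\qquad M=\tr\Sigma+|\nabla V(0)| .
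\]
We call $u$ the energy. By strong convexity,
\begin{equation}\label{eq:jensen}
u(\theta')\le\sum_ip_iU(X_i)=U(\mu)+\sum_ip_iV(z_i).
\end{equation}
Let $n=\Lambda$ under MC sampling and $n=\Lambda^{25}$ otherwise. Define $\tau$ and $\tau_0$ by $Ng(\tau)=n$ and $g(\tau_0)=N^{-1/2}$, and set
\[
\nu=\nu_\tau,\quad\beta=\beta(\tau),\quad\alpha=1-\beta>0,\quad\gamma=\beta/\alpha,\quad F_\nu=-\log G(\tau),\quad F(\theta)=-\log G(\tau_0)\ge0 .
\]
Informally, $e^{-F(\theta)}$ is the target mass that $\sqrt N$ draws from the proposal can see. Since $\nu\le Nq$, we have $\nu(|z|^2>C\Lambda)\le1/N$.

The key observation is that $(x,v)\mapsto\min(\pi(x),e^vq(x))$ is log-concave. Hence $\nu$ is log-concave, and $\log G(e^v)$ is concave by Pr\'ekopa's theorem. So $\beta(\cdot)$ is nonincreasing, and
\begin{equation}\label{eq:concave}
G(\tau e^v)\le e^{\beta v}G(\tau),\qquad g(\tau e^v)\le e^{-\alpha v}g(\tau)\qquad(v\in\R).
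\end{equation}
Taking $v=\log(\tau_0/\tau)=-(\Lambda/2-\log n)-(F(\theta)-F_\nu)$ gives
\begin{equation}\label{eq:gain}
F(\theta)\ge F_\nu+\gamma\Lambda/3 .
\end{equation}
For upper bounds on $F$ we use the following test. If $\eta$ is a probability density, then
\begin{equation}\label{eq:test}
\eta\le\min(e^a\pi,\sqrt N q)\quad\Longrightarrow\quad F(\theta)\le a .
\end{equation}
Indeed, integration gives $1\le\sqrt N g(\sqrt Ne^{-a})$, so $\sqrt Ne^{-a}\le\tau_0=\sqrt Ne^{-F(\theta)}$.

\begin{lemma}\label{lem:crude}
For every $\theta$ the following hold.
\begin{itemize}
\item[(a)] $F(\theta)\le u(\theta)-\frac12\log\det\Sigma+Cd$ and $F_\nu\ge U(\mu)-\frac12\log\det\Sigma-C\Lambda(1+M)$.
\item[(b)] Both $\max_i|V(z_i)|$ and $\log_+(1/\lambda_d(S))$ have $L^2$ norm at most $C\Lambda(1+M)$.
\item[(c)] $\E u(\theta')\le u(\theta)-cM+C\Lambda$.
\item[(d)] There is $c_1$ such that $\lambda_d(\Sigma)\le c_1/\Lambda$ implies $\gamma\Lambda\ge c_1$.
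\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $B$ be the part of the ball $|z|^2\le d/(8\kappa)$ where $\kappa|Az|^2\le\frac12\tr\Sigma$ and $\nabla V(0)\cdot z\le-c|\nabla V(0)|$. By Markov's inequality the first condition fails on at most $1/4$ of the ball. For small $c$ the second holds on at least $3/8$ of it. So $B$ has volume at least $e^{-Cd}$, and on $B$ we have $\phi\ge e^{-Cd}$ and $U\le u(\theta)-cM$. The first bound follows from \eqref{eq:test} with $\eta$ uniform on $\mu+AB$. For the second, use $G(\tau)\le2\Pi(|z|^2\le C\Lambda)$ and $V(z)\ge-M|z|$, noting that this ball has volume at most $e^{C\Lambda}$.

(b) We have $\|Z\|_2\le C\Lambda$ and $|V(z_i)|\le C(1+Z)M$. Next,
\[
S=\sum_{i<j}p_ip_j(z_i-z_j)(z_i-z_j)^\top\succeq(\min_ip_i)^2\,QQ^\top,
\]
where $Q$ has columns $z_i-z_{d+1}$, $i\le d$. Also $-\log\min_ip_i\le\Lambda+Z/2+2\max_i|V(z_i)|$. If the least singular value of $Q$ is at most $r$, some column lies within $\sqrt d\,r$ of the span of the others. By Assumption~\ref{ass:design}(c) this has probability at most $2d^2N^3r$, which gives the claim.

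(c) The entropy of $(p_i)$ is at most $\Lambda$, so $\sum_ip_i\log w_i\ge\max_i\log w_i-\Lambda$. Therefore
\[
\sum_ip_iU(X_i)\le\min_iU(X_i)+Z/2+\Lambda .
\]
By Chebyshev's inequality some $z_i$ lies in $B$, except with probability $\Gamma/\sqrt N$. Use \eqref{eq:jensen}, and bound the exceptional contribution by (b) and the Cauchy--Schwarz inequality.

(d) Take a unit vector $e$ with $|Ae|^2=\lambda_d(\Sigma)$, and let $r=2\sqrt\Lambda$. The slab $|z\cdot e|\le r$ has $\nu$-measure at least $0.9$ and is disjoint from its translates by $\pm3re$. These translations reduce $q$ on the slab by a factor of at most $e^{32\Lambda}$. Also
\[
V(z+3re)+V(z-3re)-2V(z)\le9\kappa r^2\lambda_d(\Sigma)\le1,
\]
so at each point one of them reduces $\pi$ by a factor of at most $2$. Thus $G(\tau e^{32\Lambda})\ge\frac32\cdot0.9\,G(\tau)$, and \eqref{eq:concave} gives $\beta\Lambda\ge c$.
\end{proof}

\begin{lemma}\label{lem:drift}
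Let $\Psi:\Theta\to\R$ be measurable, bounded below, and bounded on compact sets. The algorithm is stable if, for every $\theta$,
\[
\E\Psi(\theta')\le\Psi(\theta)-\gamma\Lambda/4+\Lambda^{-4}M+c_1/8 .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:crude}(c), the expected increment of $\Psi+\Lambda^{-2}u$ is at most $-\gamma\Lambda/4-c\Lambda^{-2}M+c_1/8+C/\Lambda$. By Lemma~\ref{lem:crude}(d), this is at most $-c_1/10$ outside
\[
\mathcal C=\{\lambda_d(\Sigma)\ge c_1/\Lambda,\ M\le\Lambda^3\}.
\]
This set is compact because $|\nabla V(0)|^2\ge\lambda_d(\Sigma)|\mu-\arg\min U|^2$. Foster's criterion \cite[Theorem~11.3.4]{MT} applies.
\end{proof}

\subsection{One step of the algorithm}
Let $x_*$ be a mode of $\nu$ and define
\[
h(x)=|\Sigma_\nu^{-1/2}(x-m_\nu)|^2+\log\frac{\nu(x_*)}{\nu(x)}+\alpha|x-x_*|^2 .
\]
\begin{lemma}\label{lem:typical}
$\nu(h>v)\le Ce^{-c\sqrt v}$ for $v\ge Cd$. In particular $\tr\Sigma_\nu\le Cd(1+\gamma)$.
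\end{lemma}
\begin{proof}
The first term of $h$ is controlled by \eqref{eq:paouris}. If $|x-x_*|^2\ge8v\ge0$, strong convexity gives
\[
\min(\pi,\tau e^vq)\Big(\frac{x+x_*}2\Big)\ge e^vG(\tau)\sqrt{\nu(x)\nu(x_*)} .
\]
Integrating and using \eqref{eq:concave},
\[
\int_{|x-x_*|^2\ge8v}\sqrt{\nu(x_*)/\nu(x)}\;\nu(x)\,dx\le2^de^{-\alpha v}.
\]
The case $v=0$ controls the second term of $h$, and general $v$ controls the third. Finally, $\tr\Sigma_\nu\le\nu(h)/\alpha$ and $1/\alpha=1+\gamma$.
\end{proof}

Put $H=C_1(d+\log^2\Lambda)$ and $Y=W/(n\tau)$. Let $\cE$ be the event on which
\begin{equation}\label{eq:event}
\sum_i\chi_i\le2n,\qquad\sum_i\chi_i\,(h\one_{h>H})(X_i)\le\frac1\Lambda,\qquad\sum_i\chi_if(X_i)^2\ge c_0n\,\nu(f^2)\ \text{ for all affine }f.
\end{equation}
Taking $f=1$ shows that on $\cE$ we have $Y\ge c_0$ and $\sum_i\chi_i\ge2$, so $p_i\le\chi_i$. Taking $f(x)=e\cdot(x-\mu')$ gives the first of the bounds
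\begin{equation}\label{eq:onE}
\Sigma'\succeq\frac{c_0}Y\Sigma_\nu,\qquad\sum_ip_ih(X_i)\le2H\qquad\text{on }\cE.
\end{equation}

\begin{lemma}\label{lem:event}
For suitable $c_0$ and $C_1$, $\PP(\cE^c)\le\Lambda^{-20}$. Moreover
\begin{gather}
\PP(\cE,\,Y>y)\le2\beta\log(ny)\,n^\beta y^{-\alpha}\qquad(y\ge4),\label{eq:tail}\\
\E[\log Y;\ \cE,\,Y>4]\le C\gamma\log\Lambda .\label{eq:logY}
\end{gather}
\end{lemma}
\begin{proof}
The second condition in \eqref{eq:event} fails with probability at most $\Lambda^{-21}$, by \eqref{eq:moments}, Lemma~\ref{lem:typical} and Markov's inequality. Consider the other two conditions.

Suppose first that $n=\Lambda^{25}$. Take a basis $f_0,\dots,f_d$ of the affine functions that is orthonormal in $L^2(\nu)$. The matrix with entries $n^{-1}\sum_i\chi_i(f_af_b)(X_i)$ has mean $I$. Its entries have variance at most $C\Gamma/n$, by \eqref{eq:moments} and \eqref{eq:smallball}. So it is within $1/2$ of $I$ in Frobenius norm, except with probability $Cd^2\Gamma/n\le\Lambda^{-21}$.

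Under MC sampling, the first condition follows from Chernoff's bound. For the third we combine thinning with the small-ball method \cite{KM}. Keep each $X_i$ independently with probability $\chi_i$. The number of kept points is binomial with mean $n$, and given that number they are independent with law $\nu$. The sets $\{|f|\ge c\}$ have VC dimension $O(d)$, and $n/d$ is large. Apply \eqref{eq:smallball} and the VC inequality \cite{BLM}. With probability at least $1-e^{-cn}$, every affine $f$ with $\nu(f^2)=1$ satisfies $|f|\ge c$ at $n/8$ or more kept points. Outside a set of designs of probability $2e^{-cn}$, this event has conditional probability at least $1/2$ given the design. Averaging over the thinning then gives the third condition.

Now let $\sigma=ny\tau$. If $Y>y$, then $\sum_i\min(w_i,\sigma)\ge\sigma$. Markov's inequality and \eqref{eq:concave} give $\PP(Y>y)\le n^\beta y^{-\alpha}$. If in addition $\cE$ holds and $y\ge4$, then
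\[
\sum_i\big(\min(w_i,\sigma)-\min(w_i,\tau)\big)\ge\sigma/2 .
\]
The left side is nonnegative and has mean at most $n\tau((ny)^\beta-1)$, which proves \eqref{eq:tail}. If $\beta\log n\le1$, integrating \eqref{eq:tail} gives \eqref{eq:logY}. Otherwise the first tail bound gives $\E\log_+Y\le(\beta\log n+1)/\alpha\le2\gamma\log n$.
\end{proof}

Let $y_0=c_2\Lambda/H\ge4$ with $c_2$ small, and write $\Delta=\Lambda^{-6}(1+M+\gamma)$ for the error terms.

\begin{lemma}\label{lem:step}
\begin{itemize}
\item[(a)] On $\cE\cap\{Y\le y_0\}$ we have $F(\theta')\le F_\nu+\Delta$.
\item[(b)] On $\cE$ we have $u(\theta')\le F_\nu+\frac12\log\det\Sigma_\nu+CH$.
\item[(c)] $\E[(F(\theta')-F_\nu)_+;\,\cE^c]\le\Delta$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:onE}, $|\Sigma_\nu^{-1/2}(\mu'-m_\nu)|^2+\tr(\Sigma_\nu^{-1}\Sigma')\le2H$. Hence $\det\Sigma'\le e^{2H}\det\Sigma_\nu$, and $|\Sigma'^{-1/2}(x-\mu')|^2\le CHY$ whenever $h(x)\le H$. For such $x$, \eqref{eq:slicing} gives
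\[
\log\frac{2\nu(x)}{q(x,\theta')}\le CH(1+Y)\le\Lambda/2 .
\]
Also $\nu\le e^{F_\nu}\pi$. Apply \eqref{eq:test} at $\theta'$ with $\eta=\nu(\cdot\mid h\le H)$. This gives $F(\theta')\le F_\nu-\log\nu(h\le H)$, and Lemma~\ref{lem:typical} bounds the last term.

(b) We have $U\le F_\nu-\log\nu\le F_\nu+h-\log\|\nu\|_\infty$. Now use \eqref{eq:jensen}, \eqref{eq:onE} and \eqref{eq:slicing}.

(c) By Lemma~\ref{lem:crude}(a) and \eqref{eq:jensen},
\[
F(\theta')-F_\nu\le\max_iV(z_i)+\tfrac d2\log_+(1/\lambda_d(S))+C\Lambda(1+M).
\]
Apply Lemma~\ref{lem:crude}(b) and the Cauchy--Schwarz inequality.
\end{proof}

On $\cE\cap\{Y>y_0\}$, part (b), Lemma~\ref{lem:crude}(a) and \eqref{eq:onE} give $F(\theta')\le F_\nu+CH\log Y$. Together with \eqref{eq:gain}, this yields
\begin{equation}\label{eq:driftF}
\E F(\theta')\le F(\theta)-\gamma\Lambda/3+CH\,\E[\log Y;\ \cE,\,Y>y_0]+2\Delta .
\end{equation}
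If $\Lambda\ge C_2d\log2d$, then \eqref{eq:logY} bounds the third term on the right by $\gamma\Lambda/20$. Lemma~\ref{lem:drift} with $\Psi=F$ then proves stability.

It remains to treat $\Lambda<C_2d\log2d$. In Theorem~\ref{thm:stable}(i) this forces $d$ to be large if $C_\kappa$ is large. So from now on $d$ is large and
\[
\Lambda_d\le\Lambda\le C_2d\log2d,\qquad H\le Cd,\qquad\rho:=\Lambda/d=(\log d)^{1+o(1)},\qquad y_0\asymp\rho .
\]
Here $o(\cdot)$ refers to $d\to\infty$, uniformly in $\theta$, $N$ and $U$.

\subsection{Energy and expansion}
In this range a step with large $\gamma$ may increase $F$. The next lemma shows that such a step lowers the energy.

\begin{lemma}\label{lem:energy}
Fix $\delta\in(0,1)$ and let $v_0=(1+\delta)d-(2-\delta)\gamma\Lambda+\delta\tr\Sigma$. For $d\ge d_0(\kappa,\delta)$,
\[
\nu(V>v_0)\le\Lambda^{-50},\qquad\E\big(u(\theta')-U(\mu)-v_0\big)_+\le\Delta .
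\]
\end{lemma}
\begin{proof}
Let $s=d^{-1/2}$. We first find a real number $r$ such that, with $r'=(1-s/2)r$,
\begin{equation}\label{eq:r}
\nu(|z|^2<r)\le e^{-d^{1/3}},\qquad\alpha v_0+\beta r'\ge(1+\delta/3)d .
\end{equation}
If $\beta\Lambda\le\delta d/4$, then $r=0$ works. Suppose that $\beta\Lambda>\delta d/4$. By \eqref{eq:concave},
\[
\nu(w\le\tau e^{-\sqrt d})\le G(\tau e^{-\sqrt d})/G(\tau)\le e^{-\beta\sqrt d}\le e^{-d^{1/3}}.
\]
Consider a point $z_0$ with $w(z_0)>\tau e^{-\sqrt d}$ and $|z_0|^2\le2\Lambda$. Let $B_0$ be the part of the ball $|y|^2\le\delta d/(4\kappa)$ where $\kappa|Ay|^2\le\frac\delta2\tr\Sigma$ and $\nabla V(z_0)\cdot y\le0$. By Markov's inequality and symmetry, it fills at least a quarter of the ball. On $z_0+B_0$ we have $|z|^2=|z_0|^2+o(\Lambda)$ and $V\le V(z_0)+\frac\delta4\tr\Sigma$. So $w\ge\tau e^{-v}$ there, with $v=\frac\delta4\tr\Sigma+o(\Lambda)$. Consequently
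\[
e^{-|z_0|^2/2-o(\Lambda)}\le\int_{z_0+B_0}\phi\le g(\tau e^{-v})\le e^{\alpha v}n/N .
\]
Thus every point with $w>\tau e^{-\sqrt d}$ has $|z|^2\ge r:=(2-o(1))\Lambda-\frac12\alpha\delta\tr\Sigma$. For this $r$,
\[
\alpha v_0+\beta r'\ge\alpha(1+\delta)d+(\delta-o(1))\beta\Lambda\ge(1+\delta)d,
\]
which proves \eqref{eq:r}.

Now contract the set $B=\{V>v_0,\ |z|^2\ge r\}$ by $z\mapsto(1-s)z$. Since $V$ is convex and $V(0)=0$, this multiplies $\pi$ by at least $e^{sv_0}$. It multiplies $q$ by at least $e^{sr'}$. Hence
\[
(1-s)^de^{sv_0}\nu(B)\le G(\tau e^{s(v_0-r')})/G(\tau)\le e^{\beta s(v_0-r')}.
\]
By \eqref{eq:r}, $\nu(B)\le e^{-\delta\sqrt d/4}$, and the first claim follows.

Let $P=\sum_ip_i\one_{V(z_i)>v_0}\le1$. Since $p_i\le\chi_i$ on $\cE$, we have $\E P\le n\Lambda^{-50}+\Lambda^{-20}$. By \eqref{eq:jensen}, the positive part in the second claim is at most $P(\max_i|V(z_i)|+|v_0|)$. The Cauchy--Schwarz inequality completes the proof.
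\end{proof}

For $s\ge0$ let $D_s(\Sigma)=\frac12\log\det(I+e^{-s}\Sigma^{-1})$. This measures how far the eigenvalues of $\Sigma$ lie below $e^{-s}$. In this sense $\nu$ is wider than the proposal by a factor $\sqrt\rho$.

\begin{lemma}\label{lem:expand}
For every $r\ge0$, $D_r(\Sigma_\nu)\le D_{r+\frac12\log\rho}(\Sigma)+Cd+\gamma\Lambda/10$.
\end{lemma}
\begin{proof}
Let $\Sigma_0=(I+\rho^{-1/2}\Sigma^{-1})^{-1}$, and take independent $X\sim\nu$ and $\zeta\sim\mathcal N(0,\Sigma_0)$. With probability at least $1/4$,
\[
h(X)\le H,\quad|A^{-1}(X-\mu)|^2\le C\Lambda,\quad\nabla U(X)\cdot\zeta\le0,\quad|\zeta|^2\le Cd,\quad|A^{-1}\zeta|^2\le Cd\sqrt\rho .
\]
Then $\pi(X+\zeta)\ge e^{-Cd}\pi(X)$ and $q(X+\zeta)\ge e^{-\Lambda/10}q(X)$. So $X+\zeta$ lies in the set where $\min(\pi,\tau e^{\Lambda/10}q)\ge e^{-Cd}G(\tau)\|\nu\|_\infty$. By \eqref{eq:concave}, that set has volume at most $e^{Cd+\beta\Lambda/10}/\|\nu\|_\infty$. Applying \eqref{eq:slicing} to $\nu$ and to the log-concave law of $X+\zeta$ gives
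\[
\tfrac12\log\det(\Sigma_\nu+\Sigma_0)\le\tfrac12\log\det\Sigma_\nu+Cd+\beta\Lambda/10 .
\]
To conclude, note that
\[
\det(\Sigma_\nu+e^{-r}I)\le\det(\Sigma_\nu+\Sigma_0+e^{-r}I)\le\det(\Sigma_\nu+\Sigma_0)\det(I+e^{-r}\Sigma_0^{-1})
\]
and $I+e^{-r}\Sigma_0^{-1}\preceq2(I+e^{-r}\rho^{-1/2}\Sigma^{-1})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}(i)}
The function $F$ charges about $ds/2$ for shrinking $\Sigma$ by $e^{-s}$. Lemma~\ref{lem:expand} allows a smaller charge. For a large constant $b=b(\kappa)$ define
\[
\Psi_s(\theta)=u(\theta)+D_s(\Sigma)+bd\Big(1+\frac s{\log\rho}\Big),\qquad\Psi=\min\Big(F,\ \min_{s\ge0}\Psi_s\Big).
\]
The constants $C$ below do not depend on $b$. We claim that
\begin{equation}\label{eq:claim}
\E\Psi(\theta')\le\Psi(\theta)-\gamma\Lambda/3+Cb\,(\gamma\Lambda_d+\Delta).
\end{equation}
Lemma~\ref{lem:drift} then applies as soon as $\Lambda\ge C_\kappa\Lambda_d$. We will use $d\log\Lambda/\log\rho\le C\Lambda_d$ and, by \eqref{eq:onE},
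\begin{equation}\label{eq:Dshift}
D_{r+\log(Y/c_0)}(\Sigma')\le D_r(\Sigma_\nu)\qquad\text{on }\cE .
\end{equation}

\emph{Case 1: $\Psi(\theta)\ge F_\nu+\gamma\Lambda/3$.} By Lemma~\ref{lem:typical}, $D_0(\Sigma_\nu)\le-\frac12\log\det\Sigma_\nu+Cd(1+\gamma)$. On $\cE\cap\{Y>y_0\}$ we have $\log Y\ge\frac12\log\rho$, so Lemma~\ref{lem:step}(b) and \eqref{eq:Dshift} give
\[
\Psi(\theta')\le\Psi_{\log(Y/c_0)}(\theta')\le F_\nu+Cd\gamma+Cbd\,\frac{\log Y}{\log\rho}.
\]
Elsewhere use $\Psi\le F$ and Lemma~\ref{lem:step}(a),(c). Then \eqref{eq:logY} gives \eqref{eq:claim}.

\emph{Case 2: $\Psi(\theta)<F_\nu+\gamma\Lambda/3$.} By \eqref{eq:gain}, $\Psi(\theta)=\Psi_s(\theta)$ for some $s$. Put $r=(s-\frac12\log\rho)_+$ and $\bar u=U(\mu)+v_0$, with $\delta=\frac12$ in Lemma~\ref{lem:energy}. By Lemma~\ref{lem:expand},
\begin{equation}\label{eq:case2}
\bar u+D_r(\Sigma_\nu)\le u(\theta)+D_s(\Sigma)+Cd-\gamma\Lambda .
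\end{equation}
We show that $r>0$. By \eqref{eq:concave}, $\nu(w>\tau e^{1/\alpha})\le g(\tau e^{1/\alpha})/g(\tau)\le e^{-1}$. So by Lemma~\ref{lem:energy} there is a point with $w\le\tau e^{1/\alpha}$ and $U\le\bar u$. At that point $\log\nu\ge F_\nu-\bar u-1/\alpha$, and \eqref{eq:slicing} gives
\[
F_\nu\le\bar u+D_0(\Sigma_\nu)+Cd+\gamma .
\]
If $r=0$ and $b$ is large, this bound and \eqref{eq:case2} put us in Case 1. Hence $r=s-\frac12\log\rho$.

On $\cE$, take $s'=r+\log(Y/c_0)$. By \eqref{eq:Dshift} and \eqref{eq:case2},
\[
\Psi_{s'}(\theta')-\Psi_s(\theta)\le(u(\theta')-\bar u)_++Cd-\gamma\Lambda-\frac{bd}2+bd\,\frac{\log(Y/c_0)}{\log\rho}.
\]
For large $b$ and $d$, we have $Cd-bd/2+bd\log(4/c_0)/\log\rho\le0$. The remaining positive terms are bounded in expectation by Lemma~\ref{lem:energy} and \eqref{eq:logY}.

On $\cE^c$, take $s'=s+\log_+(1/\lambda_d(S))$, so that $D_{s'}(\Sigma')\le D_s(\Sigma)$. The increment is then at most $\max_iV(z_i)+bd\log_+(1/\lambda_d(S))$. By Lemma~\ref{lem:crude}(b) it contributes at most $b\Delta$. This proves \eqref{eq:claim}. \qed

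\subsection{Proof of Theorem~\ref{thm:stable}(ii)}
We may take $\pi=\phi$ and $\kappa=1$. Recall that $n=\Lambda$. We verify Lemma~\ref{lem:drift} for
\[
\Psi=F+K\tilde u,\qquad K=(\log\log d)^2,\qquad\tilde u(\theta)=\tfrac12|\mu|^2+\tfrac12(\tr\Sigma-4H)_+ .
\]
Write $J=CH\,\E[\log Y;\,\cE,Y>y_0]$ for the loss term in \eqref{eq:driftF}.

\emph{Case 1: $2\gamma\Lambda>(1+\epsilon/2)d$.} For $\delta\le\frac12$ we have $\delta\tr\Sigma\le4\delta H+\frac12(\tr\Sigma-4H)_+$. So Lemma~\ref{lem:energy}, with $\delta$ small in terms of $\epsilon$, gives
\[
\E\tilde u(\theta')-\tilde u(\theta)\le(1+C\delta)d-(2-\delta)\gamma\Lambda+\Delta\le-\epsilon\gamma\Lambda/2+\Delta .
\]
By \eqref{eq:logY}, $J\le C\gamma\Lambda\log\log d\le K\epsilon\gamma\Lambda/2$. The required inequality follows.

\emph{Case 2: $2\gamma\Lambda\le(1+\epsilon/2)d$.} Now $\alpha\ge\frac12$ and
\[
\beta\log n\le\Big(\frac{1+\epsilon/2}{1+\epsilon}+o(1)\Big)\log\log d\le(1-\epsilon/5)\log y_0 .
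\]
Integrating \eqref{eq:tail} gives $J\le C\beta d\log d\cdot y_0^{-\epsilon/6}=o(\gamma\Lambda)$. Since $Kd=o(\Lambda)$, it suffices to prove
\begin{equation}\label{eq:meanstep}
\E\tilde u(\theta')\le\tfrac12|\mu|^2+Cd(\beta+1/\Lambda)+\Delta .
\end{equation}
On $\cE$ we have $\tr\Sigma'\le\sum_ip_i|X_i-x_*|^2\le4H$, and always $\tr\Sigma'\le ZM$. So the trace term of $\tilde u(\theta')$ contributes at most $\Delta/2$. We treat the bias and the variance of $\mu'$ separately.

\emph{Bias.} Use coordinates in which $\Sigma$ is diagonal and all $\mu_j\ge0$. With $W_1=W-w_1$, independence gives
\[
\E\sum_ip_if(X_i)=N\,\E\int\frac{f(x)}{1/q(x)+W_1/\pi(x)}\,dx .
\]
The kernel increases with both $q$ and $\pi$. Reflecting $x_j>0$ about $0$ preserves $\pi$ and does not increase $q$, so $\E\mu_j'\ge0$. Reflecting $x_j<\mu_j$ about $\mu_j$ preserves $q$ and does not increase $\pi$, so $\E\mu'_j\le\mu_j$. Hence $|\E\mu'|\le|\mu|$.

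\emph{Variance.} Let $\mu'_{(i)}$ be the weighted mean with the $i$th point omitted. The Efron--Stein inequality \cite{BLM} gives
\[
\E|\mu'-\E\mu'|^2\le\E\sum_i|\mu'-\mu'_{(i)}|^2=\E\sum_ip_i^2|X_i-\mu'_{(i)}|^2 .
\]
On $\cE$ we have $W-w_i\ge\tau$, so the normalized weights after the omission are still at most $\chi_l$. By \eqref{eq:event}, $|\mu'_{(i)}-x_*|^2\le4H$, and the last sum is at most $CH\sum_ip_i^2+C/\Lambda$. On $\cE^c$ it is at most $4ZM$. Thus \eqref{eq:meanstep} follows from
\begin{equation}\label{eq:ess}
\E\sum_ip_i^2\le8\beta+17/\Lambda .
\end{equation}

To prove \eqref{eq:ess}, choose $\sigma\ge\tau$ with $Ng(\sigma)=n_1:=\log^2\Lambda$, and put $\omega=n_1\sigma/2$. Chernoff's bound gives $\PP(W<\omega)\le e^{-n_1/8}\le1/\Lambda$. We have $2\omega=NG(\sigma)\ge\Lambda\tau$ and $NG(\omega)\le n_1^\beta NG(\sigma)\le4\omega$. Since $v\,\PP(w_1>v)=\beta(v)G(v)$ and $\beta(v)\le\beta$ for $v\ge\tau$,
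\[
\E\sum_i\min(1,w_i/\omega)^2=\frac{2N}{\omega^2}\int_0^\omega\beta(v)G(v)\,dv\le\frac8\omega(\tau+\beta\omega)\le8\beta+\frac{16}\Lambda .
\]
On $\{W\ge\omega\}$ we have $p_i\le\min(1,w_i/\omega)$, which gives \eqref{eq:ess}. \qed

\section{Conclusions}\label{sec:conc}
With a fixed sample size, Gaussian moment matching has a phase transition at $\log N\asymp d\log d/\log\log d$. Below it the proposal collapses, and recycling the samples afterwards does not restore consistency. Above it the unconstrained algorithm is stable. The RQMC designs considered here do not change the order of the threshold. So an error bound that is uniform in $T$ and in the initial proposal needs either a super-exponential sample size or a safeguard on the adaptation.

The results have several limits.
\begin{itemize}
\item They are asymptotic in $d$, and $d_0(\epsilon)$ is large. From a good initial proposal, the waiting time for collapse in Theorem~\ref{thm:collapse}(ii) may be very long.
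\item The exact constant is established only for Gaussian targets under MC sampling.
\item For RQMC we prove collapse from narrow starts and stability, but not consistency. The collapse theorem does not cover digitwise scrambled Sobol' points, whose gain coefficients can be exponentially large.
\item Student's $t$ proposals are not treated, nor is the original AMIS, which also recycles samples while learning.
\end{itemize}

\appendix
\section{Proof of Theorem~\ref{thm:stable}(iii)}
Constants may now depend on $d$, $N$, $\pi$ and $\psi$.

\emph{Ergodicity.} Let $\mathcal K\subset\Theta$ be compact. Consider batches $X_i=\varepsilon y_i$, with $y$ near a fixed affinely spanning configuration $y^0$. As $\varepsilon\to0$, the weights $p_i$ tend to $1/N$ in $C^1$, uniformly in $\theta\in\mathcal K$. So the map $y\mapsto(\mu'/\varepsilon,\Sigma'/\varepsilon^2)$ tends in $C^1$ to the unweighted mean and covariance. The limit is a submersion at $y^0$, as affine perturbations of $y^0$ show. Complete it to a local diffeomorphism by appending linear coordinates. For a fixed small $\varepsilon$, the perturbed maps have bounded Jacobians and their images contain a common ball. The density of the batch is bounded below there. Hence the laws of $\theta'$, for $\theta\in\mathcal K$, dominate a common nonzero measure.

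Thus every compact set is small. In particular, the transition laws from any two states overlap, which rules out periodicity. Together with stability, this makes the chain aperiodic and positive Harris recurrent. It therefore has a unique invariant law $\varpi$, converges to it in total variation, and satisfies the strong law from every state \cite[Theorems~13.0.1 and 17.0.1]{MT}. Put $\bar q=\int q(\cdot,\theta)\,\varpi(d\theta)$.

\emph{The recycled weights are bounded.} From any state, $\Sigma'\prec I/(2\kappa)$ with positive probability. At such a state $\log w$ is strongly convex, so its high level sets enclose arbitrarily large balls. Place all $N$ points on one such level set, including its $2d$ intersections with the coordinate axes. The weights are then equal, and $\Sigma'\succ2I$ if the level is high enough. By continuity, $\varpi(\Sigma\succ2I)>0$.

Apply the strong law to a compact subset of $\{\Sigma\succ2I\}$ of positive mass. It shows that $\bar q(x)$ and $\xi_T(x)$ are at least $ce^{-|x|^2/3}$ for all $x$ and all large $T$. So $\pi\psi/\bar q$ and $\pi\psi/\xi_T$ are bounded, and
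\begin{equation}\label{eq:compare}
\Big|\frac{\pi\psi}{\xi_T}-\frac{\pi\psi}{\bar q}\Big|\le C\min\Big(1,\frac{|\xi_T-\bar q|}{\bar q}\Big).
\end{equation}

\emph{Consistency.} We argue as in Maker's ergodic theorem \cite{Maker}. First take the stationary process indexed by $t\in\mathbb Z$. Each $X_i^t$ has density $\bar q$, so the average of $(\pi\psi/\bar q)(X_i^t)$ tends to $\Pi(\psi)$.

For almost every fixed $x$, the forward and backward averages of $q(x,\theta_l)$ tend almost surely to $\bar q(x)$. The same holds at $x=X_i^0$. For the forward average, condition on $(X_i^0,\theta_1)$ and use the strong law from $\theta_1$. For the backward average, use Fubini's theorem and the fact that $X_i^0$ has a density given the past. Hence
\[
\delta_{t,i}(r)=\frac1r+\sup_{a,a'\ge r}\Big|\frac1{a+a'+1}\sum_{l=t-a}^{t+a'}q(X_i^t,\theta_l)-\bar q(X_i^t)\Big|
\]
is stationary in $t$ and tends almost surely to $0$ as $r\to\infty$. For $r<t\le T-r$ it bounds $|\xi_T-\bar q|(X_i^t)$. By \eqref{eq:compare} and Birkhoff's theorem,
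\[
\limsup_{T\to\infty}|\widehat\Pi_T(\psi)-\Pi(\psi)|\le C\,\E\min\big(1,\delta_{0,1}(r)/\bar q(X_1^0)\big).
\]
The right side tends to $0$ as $r\to\infty$.

By convergence in total variation, a chain started at any $\theta_1$ can be coupled to agree with the stationary one after a finite time. This changes finitely many samples, and changes $\xi_T$ by $O(1/T)$ uniformly in $x$. The term $1/r$ in $\delta_{t,i}(r)$ absorbs that change for large $T$. \qed

\end{document}
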